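# Dimension-Free Convergence Rates of Self-Scaling Variable Metric Algorithms Without Line Search on Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oren's self-scaling variable metric algorithms with unit steps are known to converge on positive definite quadratic functions, by an argument whose bounds deteriorate with the number of variables. This paper gives rates for such functions that depend only on the condition number $\kappa$ of the Hessian relative to the initial matrix. For every starting point, every positive definite initial matrix and all choices of the two parameters in $[0,1]$, the error is reduced by a factor $\varepsilon$ in $O(\kappa\log(\kappa/\varepsilon))$ iterations. For the BFGS formula with scaling factor $p'q/q'Dq$, $O(\kappa^{3/4}\log(\kappa/\varepsilon))$ iterations suffice, a lower order in $\kappa$ than that of steepest descent or the Barzilai–Borwein method. For the DFP formula with the same factor, $\kappa/12$ iterations may be needed in two variables. The upper bounds hold in Hilbert space. With an arbitrarily small loss, the rates also hold near a nondegenerate minimum of a function with Lipschitz Hessian. Whether the exponent $3/4$ can be lowered to $1/2$ is left open.

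**1. Introduction.** We consider the minimization of a smooth function $f$ of $n$ variables, with gradient $g$, by a variable metric iteration with unit steps,

$$x_{k+1}=x_k-D_kg_k. \tag{1}$$

In the self-scaling algorithms of Oren [8], the inverse Hessian approximation $D_k$ is multiplied at every iteration by a scalar and then given a rank-two correction. A parameter $\varphi\in[0,1]$ selects the scalar. A parameter $\theta\in[0,1]$ selects the correction, from DFP at $\theta=0$ to BFGS at $\theta=1$. The algorithms use no function values and no bounds on the curvature.

Suppose that $f$ is quadratic, with positive definite Hessian $H$ and minimum point $x^0$. Put

$$R_k=H^{1/2}D_kH^{1/2},\qquad e_k=f(x_k)-f(x^0),$$

and let $\kappa$ be the condition number of $R_0$. Oren proved that the iteration terminates or converges two-step superlinearly. His proof bounds the two-step error ratio by the decrease of $\operatorname{Tr}(R_k)\operatorname{Tr}(R_k^{-1})$, a quantity that may initially exceed its lower bound by an amount of order $n^2\kappa$. It therefore says little about a run that is short compared with $n$. Yet large problems are those for which self-scaling was recommended. We ask what the algorithms guarantee independently of $n$, and whether the guarantee depends on the parameters. The effect of the parameters was left open in [8].

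Several results bear on this question. Oren and Luenberger [9] showed that the condition number of $R_k$ does not increase. With exact line search, this gives the steepest descent estimate at every step. With unit steps it does not, and a single step may multiply the error by nearly $(\kappa-1)^2$. The later convergence theory for self-scaling methods by Nocedal and Yuan [7] and Al-Baali [1] assumes a line search.

For the unscaled formulae with unit steps, Rodomanov and Nesterov [11] obtained $e_k\le(1-1/\kappa)^{2k}e_0$ when the spectrum of $R_0$ lies in $[1/\kappa,1]$. This initialization requires an upper bound on $H$. Their superlinear estimates depend on $n$, as do those for BFGS with line search in [6]. The closest result that needs neither a line search nor a bound on $H$ concerns the method of Barzilai and Borwein [2], which uses a scaling factor without a matrix. Yang and Yuan [12] showed that its worst asymptotic factor is exactly that of steepest descent, in Hilbert space as well as in finite dimensions. We have found no dimension-free rate for Oren's algorithms in the literature.

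We prove the following for positive definite quadratic functions. In (a) and (b), $x_0$ and the positive definite matrix $D_0$ are arbitrary, and $k\ge j\ge1$.

(a) For all $\theta_k,\varphi_k\in[0,1]$,
$$e_k\le4\kappa^2\Big(1-\frac1{3\kappa}\Big)^{k-j}e_j .$$

(b) If $\theta_k=1$ and $\varphi_k=0$ throughout, then
$$e_k\le4\kappa^3\,2^{-(k-j)/(8\kappa^{3/4})}e_j .$$

(c) If $\theta_k=\varphi_k=0$ throughout, which is the formula tested in [8], then for each $\kappa\ge12$ there is a problem in two variables with $e_k\ge e_0/3$ for all $k\le\kappa/12$.

The main result is (b). It shows that the self-scaling BFGS method keeps part of the acceleration of conjugate gradients when the line search is removed altogether.

**2. The Updating Formula and the Algorithms.** As in [8], the index $k$ is usually dropped and a star marks the index $k+1$. With $p=x^*-x$ and $q=g^*-g$, the update is

$$D^*=\gamma\Big(D-\frac{Dqq'D}{q'Dq}+\theta\,(q'Dq)\,uu'\Big)+\frac{pp'}{p'q},\qquad u=\frac p{p'q}-\frac{Dq}{q'Dq}, \tag{2}$$

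$$\gamma=\varphi\,\frac{g'p}{g'Dq}+(1-\varphi)\frac{p'q}{q'Dq}. \tag{3}$$

*Algorithm* 1 [8]. Let $x_0$ and a positive definite $D_0$ be given. For $k=0,1,\dots$:

*Step* 1. If $g_k=0$, stop. Otherwise compute $x_{k+1}$ from (1).

*Step* 2. Select $\theta_k,\varphi_k\in[0,1]$ by any rule.

*Step* 3. Compute $D_{k+1}$ from (2) and (3).

If the algorithm stops, all later iterates are taken equal to the last one. Our upper bounds are then trivial for those iterates, so we assume that the gradients under discussion are nonzero.

The space may be any real Hilbert space. In that case $a'b$ is the inner product, and "positive definite" means bounded, self-adjoint and bounded below by a positive multiple of $I$. Complex vectors belong to the complexified space.

**3. The Structure of a Step in the Quadratic Case.** In Sections 3–5, $f$ is a positive definite quadratic. Formulae (1)–(3) are invariant under linear changes of variable. In the variable $y=H^{1/2}(x-x^0)$, the matrix $D$ becomes $R$, the gradient becomes $y$, and both $p$ and $q$ become $z=-Ry$. Thus

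$$y^*=(I-R)y,\qquad e=\tfrac12\|y\|^2 .$$

Let $\mu$ and $L$ be the endpoints of the spectrum of $R_0$, so that $\kappa=L/\mu$. Let $P$ be the orthogonal projection onto $z^\perp$, and put $\Gamma_k=\gamma_0\cdots\gamma_{k-1}$, with $\Gamma_0=1$.

We describe a step by means of the averages

$$\langle\phi(s)\rangle=y'R\,\phi(R)\,y/E,\qquad E=y'Ry .$$

These are integrals with respect to a probability measure on the spectrum of $R$, whose variable is denoted by $s$. Define

$$b=1/\langle s\rangle,\qquad h=\langle s^{-1}\rangle,\qquad\omega=\langle s\rangle^2/\langle s^2\rangle .$$

The Cauchy–Schwarz inequality gives $h\ge b$ and $0<\omega\le1$. The number $b$ is the step size that an exact line search would choose. Formula (3) becomes

$$\gamma=b\,[\varphi+(1-\varphi)\omega]\le b. \tag{4}$$

The first proposition restates the monotonicity theorem of [9] in the form we need.

PROPOSITION 1. *We have $R^*z=z$, and $R^*=\gamma S$ on $z^\perp$, where*

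$$Sw=PRw-(1-\theta)\frac{z'Rw}{z'Rz}\,PRz\qquad(w\perp z). \tag{5}$$

*Moreover,*

$$\Gamma_k\mu I\le R_k\le\Gamma_kLI\quad(k\ge0),\qquad 1/L\le\Gamma_k\le1/\mu\quad(k\ge1). \tag{6}$$

*In particular, the spectrum of $R_k$ lies in $[1/\kappa,\kappa]$ for $k\ge1$.*

*Proof.* The operator $S_0=R-Rzz'R/z'Rz$ annihilates $z$. Hence
$$S_0=PS_0P=PRP-PRzz'RP/z'Rz .$$
Since $u=-PRz/z'Rz$, the first assertion follows from (2).

Suppose that $mI\le R\le\kappa mI$. For $w\perp z$,
$$m\|w\|^2\le\min_\alpha\,(w+\alpha z)'R(w+\alpha z)=w'S_0w\le w'Sw\le w'Rw\le\kappa m\|w\|^2 .$$
By (4), $1/\gamma$ lies between $\langle s\rangle$ and $\langle s^2\rangle/\langle s\rangle$, and so in $[m,\kappa m]$. Thus $[\gamma m,\gamma\kappa m]$ contains both $1$ and the spectrum of $\gamma S$. Induction gives (6). ∎

Next we split each iterate into the minimum point of the preceding search line and the amount by which the unit step missed that point.

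PROPOSITION 2. *Put $v^*=Py$ and $t^*=y^*-v^*$. Then*

$$\|v^*\|^2=E(h-b),\qquad\|t^*\|^2=\frac{E(1-b)^2}b,\qquad v^{*\prime}Rv^*=\frac{E(1-\omega)}\omega. \tag{7}$$

*At every iteration $k\ge1$, the resulting splitting $y=v+t$ satisfies $Rt=t$ and $v't=0$. With $\rho=\|t\|^2/E$,*

$$\langle\phi(s)\rangle=\rho\,\phi(1)+v'R\,\phi(R)\,v/E. \tag{8}$$

*Finally, $e_2\le\kappa^2e_0$.*

*Proof.* We have $v^*=y-bRy$ and $t^*=(b-1)Ry$. Expanding these gives (7). The vector $t^*$ is parallel to $z$, so $R^*t^*=t^*$ and $v^{*\prime}t^*=0$. This implies (8) at the next iteration. Lastly, $y_2=(I-R_1)v_1$, where $\|v_1\|\le\|y_0\|$ and $\|I-R_1\|\le\kappa$. ∎

The large increases of $f$ come from $t$, which the next step removes. The estimates below exploit this by giving different weights to $v$ and $t$.

**4. Linear Convergence for All Parameter Values.** For $k\ge1$, define

$$\Phi=\|R^{-1}y\|^2+3\|v\|^2 .$$

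We shall show that $\Gamma_k^2\Phi_k$ decreases by a fixed fraction at every step. We first obtain a bound that is uniform in $\theta$.

PROPOSITION 3. *For every $\theta\in[0,1]$,*

$$\|S^{-1}v^*\|^2\le\|R^{-1}y\|^2-E\big[2b\langle s^{-2}\rangle-b^2h+b(h-b)^2\big]. \tag{9}$$

*Proof.* For real $\beta$, let
$$w_\beta=P(R^{-1}y-\beta y)=R^{-1}y-\beta y-b(h-\beta)Ry .$$
Then
$$PRw_\beta=v^*-b(h-\beta)PR^2y,\qquad y'R^2w_\beta=E\big[1-\beta/b-b(h-\beta)\langle s^2\rangle\big].$$
Substitution in (5) gives
$$Sw_\beta=v^*-b\big[\theta(h-\beta)-(1-\theta)\omega(\beta-b)\big]PR^2y .$$
The bracket is nonnegative at $\beta=b$ and nonpositive at $\beta=h$. Hence $S^{-1}v^*=w_\beta$ for some $\beta\in[b,h]$.

The function
$$\|w_\beta\|^2=\|R^{-1}y\|^2-E\big[2\beta\langle s^{-2}\rangle-\beta^2h+b(h-\beta)^2\big]$$
is convex in $\beta$, since $w_\beta$ is affine in $\beta$. Its derivative at $\beta=h$ is $2E(h^2-\langle s^{-2}\rangle)\le0$. Its maximum over $[b,h]$ is therefore attained at $b$, which proves (9). ∎

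PROPOSITION 4. *At every iteration $k\ge1$, and for all $\theta,\varphi\in[0,1]$,*

$$\gamma^2\Phi^*\le\Big(1-\frac1{3\kappa}\Big)\Phi. \tag{10}$$

*Proof.* Introduce the nonnegative numbers
$$d=h-b,\qquad\sigma^2=\langle s^{-2}\rangle-h^2,\qquad\eta=\|v\|^2/E=h-\rho .$$
By Proposition 1,
$$\gamma^2\Phi^*=\|S^{-1}v^*\|^2+\gamma^2\big(\|t^*\|^2+3\|v^*\|^2\big).$$
Using (4), (7) and (9), we obtain $\Phi-\gamma^2\Phi^*\ge E\Delta$, where

$$\begin{aligned}\Delta&=2b\langle s^{-2}\rangle-b^2h+bd^2-b(1-b)^2-3b^2d+3\eta\\&=b\,(2\sigma^2+3d^2+2b-1)+3\eta .\end{aligned} \tag{11}$$

We claim that

$$\Delta\ge\min(1,b)\,(\sigma^2+b^2+d^2)+\eta. \tag{12}$$

For $b\ge1$, this follows from $b(2b-1)\ge b^2$.

For $b<1$, the inequality $(v'Rv)^2\le\|v\|^2\|Rv\|^2\le\|v\|^2\|Ry\|^2$ gives $(1-\rho)^2\le\eta/b$. Also $d+(1-\rho)=1-b+\eta\ge1-b$. Hence
$$2d^2+2\eta/b\ge(d+1-\rho)^2\ge(1-b)^2 .$$
Inserting this in (11) gives $\Delta\ge b(2\sigma^2+d^2+b^2)+\eta$, and (12) is proved.

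Now $\langle s^{-2}\rangle=\sigma^2+(b+d)^2\le2(\sigma^2+b^2+d^2)$. Put $m=\Gamma_k\mu$. By (6), $\min(1,b)\ge1/(\kappa m)$ and $\langle s^{-2}\rangle\ge m\langle s^{-3}\rangle$. Therefore
$$\Delta\ge\frac{\langle s^{-3}\rangle}{2\kappa}+\eta\ge\frac{\langle s^{-3}\rangle+3\eta}{3\kappa}=\frac\Phi{3\kappa E}.\qquad∎$$

THEOREM 1. *Let Algorithm* 1 *be applied to a positive definite quadratic function, with any $x_0$, any positive definite $D_0$ and any $\theta_k,\varphi_k\in[0,1]$. Then*

$$e_k\le4\kappa^2\Big(1-\frac1{3\kappa}\Big)^{k-j}e_j\qquad(k\ge j\ge1). \tag{13}$$

*Proof.* By (6) and $\|v_k\|\le\|y_k\|$,
$$\|y_k\|^2/L^2\le\Gamma_k^2\Phi_k\le4\|y_k\|^2/\mu^2\qquad(k\ge1).$$
Apply (10) at iterations $j,\dots,k-1$. ∎

**5. Acceleration of the Self-Scaling BFGS Algorithm.** In this section $\theta=1$ and $\varphi=0$, so that $Sw=PRw$ and $\gamma=\omega b$.

We replace $\Phi$ by a family of functions with a complex parameter $\lambda$. On the rays $\arg\lambda=\pm\pi/3$, this family will show that the ratio $e_j/e_k$ bounds a certain product of rational functions, with one factor for each step. Harnack's inequality then forces the product to be large somewhere on the rays. Obtaining a rate from a conformal map is a familiar device for polynomial iterations [4].

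For $k\ge1$ and $\lambda$ outside the spectrum of $R$, define

$$G(\lambda)=\Big\langle\frac1{s-\lambda}\Big\rangle,\qquad T(\lambda)=\Big\langle\frac s{s-\lambda}\Big\rangle=1+\lambda G(\lambda),$$

$$\Psi(\lambda)=3\,v'R\,|R-\lambda|^{-2}v+4\,v'Rv+2\|t\|^2 .$$

Here $|R-\lambda|^{-2}$ is the function $|s-\lambda|^{-2}$ of $R$. Observe that

$$\operatorname{Im}T(\lambda)=N\operatorname{Im}\lambda,\qquad N=\langle s/|s-\lambda|^2\rangle>0. \tag{14}$$

Thus $T$ has no nonreal zeros. It is positive for $\lambda\le0$.

PROPOSITION 5. *Let $\lambda=r\exp(\pm i\pi/3)$ with $r>0$. Put $a=\rho/|1-\lambda|^2$ and $\tau=2|G|/\sqrt3$. Then*

$$|T|^2\le\tfrac43,\qquad a\le\tfrac43\rho,\qquad a\le\tau,\qquad b|T|\le\tau. \tag{15}$$

*Proof.* The first two inequalities follow from

$$|s-\lambda|^2=s^2-sr+r^2\ge\tfrac34s^2. \tag{16}$$

By (14), $r|G|=|T-1|\ge|\operatorname{Im}T|=\frac{\sqrt3}2rN$. Hence $\tau\ge N$, and $N\ge a$ by (8).

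The Cauchy–Schwarz inequality gives $|T|^2\le\langle s\rangle N=N/b$. Consequently
$$\frac{r|G|}{|T|}=\Big|1-\frac1T\Big|\ge\frac{|\operatorname{Im}T|}{|T|^2}\ge\frac{\sqrt3}2\,rb,$$
which is the last inequality. ∎

PROPOSITION 6. *Let $\theta=1$, $\varphi=0$ and $\arg\lambda=\pm\pi/3$. At every iteration $k\ge1$,*

$$|T(\lambda)|^2\,\gamma\,\Psi^*(\gamma\lambda)\le\Psi(\lambda). \tag{17}$$

*Proof.* Let $w=(R-\lambda)^{-1}y-Gy$. Then $y'Rw=0$, so $w\perp z$. Since $PRy=0$,
$$(S-\lambda)w=P(R-\lambda)w=P(y-GRy+\lambda Gy)=Tv^* .$$
It follows that

$$|T|^2\,v^{*\prime}S\,|S-\lambda|^{-2}v^*=\bar w'Sw=\bar w'Rw=E\big(\langle|s-\lambda|^{-2}\rangle-|G|^2\big). \tag{18}$$

By Proposition 1, (7) and $\gamma=\omega b$,
$$\begin{aligned}\gamma\Psi^*(\gamma\lambda)&=3v^{*\prime}S|S-\lambda|^{-2}v^*+4\gamma^2v^{*\prime}Rv^*+2\gamma\|t^*\|^2\\&=3v^{*\prime}S|S-\lambda|^{-2}v^*+E\big[4b^2\omega(1-\omega)+2\omega(1-b)^2\big].\end{aligned}$$
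By (8),
$$\Psi(\lambda)=E\big[3\langle|s-\lambda|^{-2}\rangle-3a+4-2\rho\big].$$
In view of (18), inequality (17) is therefore equivalent to

$$3a+|T|^2\big[4b^2\omega(1-\omega)+2\omega(1-b)^2\big]\le\tfrac94\tau^2+4-2\rho. \tag{19}$$

Suppose first that $b\le2$. Then $\langle(s-1)^2\rangle=\langle s^2\rangle-2/b+1\le\langle s^2\rangle$. By (8), the measure has mass at least $\rho$ at $s=1$. The Cauchy–Schwarz inequality on the remaining mass gives $\langle s-1\rangle^2\le(1-\rho)\langle(s-1)^2\rangle$. Thus
$$\omega(1-b)^2=\langle s-1\rangle^2/\langle s^2\rangle\le1-\rho .$$
Using (15) and $4\omega(1-\omega)\le1$, we see that the left side of (19) is at most $3a+\tau^2+\frac83(1-\rho)$. The right side exceeds this by
$$\tfrac54\tau^2+\tfrac23\rho+\tfrac43-3a\ \ge\ \tfrac54a^2-\tfrac52a+\tfrac43\ =\ \tfrac54(a-1)^2+\tfrac1{12}\ >\ 0 .$$

Suppose next that $b>2$. Then $\rho\le\langle s\rangle<\frac12$, so $3a\le4\rho\le4-2\rho$. Also $(1-b)^2\le b^2$. By (15), the second term on the left of (19) is at most $\tau^2(6\omega-4\omega^2)\le\frac94\tau^2$. This proves (19) in both cases. ∎

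THEOREM 2. *Let Algorithm* 1 *be applied to a positive definite quadratic function, with any $x_0$, any positive definite $D_0$, and $\theta_k=1$, $\varphi_k=0$ for all $k$. Then*

$$e_k\le4\kappa^3\,2^{-(k-j)/(8\kappa^{3/4})}\,e_j\qquad(k\ge j\ge1). \tag{20}$$

*Proof.* We may assume that $k>j$ and $e_k>0$. Define
$$F(\zeta)=\prod_{l=j}^{k-1}T_l(\Gamma_l\zeta),\qquad Q=4\kappa^3e_j/e_k .$$
By (6), $F$ is analytic outside $[\mu,L]$. It has no zeros off the positive real axis, it tends to zero at infinity, and $F(0)=1$.

Let $\arg\zeta=\pm\pi/3$. Repeated use of (17) gives
$$|F(\zeta)|^2\,\Gamma_k\Psi_k(\Gamma_k\zeta)\le\Gamma_j\Psi_j(\Gamma_j\zeta).$$
On these rays, (16) gives $2y'Ry\le\Psi\le4y'(R+R^{-1})y$. Hence, by (6),
$$\Gamma_k\Psi_k\ge2\mu\|y_k\|^2/L^2,\qquad\Gamma_j\Psi_j\le8\kappa\|y_j\|^2/\mu .$$
Thus $|F|^2\le Q$ on the rays, and letting $\zeta\to0$ shows that $Q\ge1$. By the maximum principle, the same bound holds in the sector $|\arg(-\zeta)|<2\pi/3$. Therefore
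$$U(\zeta)=\ln\big(Q/|F(\zeta)|^2\big)$$
is harmonic and nonnegative in that sector.

The map $\zeta\mapsto(-\zeta)^{3/4}$ takes the sector conformally onto the right half-plane. For a nonnegative harmonic function $W$ in that half-plane, Harnack's inequality gives $W(\xi_1)\ge(\xi_1/\xi_2)W(\xi_2)$ whenever $0<\xi_1\le\xi_2$. Hence

$$U(-\mu/16)\ge\frac{U(-L)}{8\kappa^{3/4}}. \tag{21}$$

We estimate the two values of $U$. By (6), $0<T_l(-\Gamma_lL)\le\frac12$. Since $Q\ge1$,

$$U(-L)\ge2(k-j)\ln2. \tag{22}$$

For the other value, take $\zeta_0=\frac14\mu\exp(i\pi/3)$. If $0\le\xi\le\frac14$, then
$$\operatorname{Re}\frac1{1-\xi\exp(i\pi/3)}=1+\frac{\xi(\frac12-\xi)}{1-\xi+\xi^2}\ge1+\frac\xi4 .$$
At iteration $l$, apply this with $\xi=m/(4s)$, where $m=\Gamma_l\mu$. Together with the Cauchy–Schwarz inequality, it gives
$$|T_l(\Gamma_l\zeta_0)|\;T_l(-m/16)\ge\Big\langle1+\frac m{16s}\Big\rangle\Big\langle\Big(1+\frac m{16s}\Big)^{-1}\Big\rangle\ge1 .$$
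Multiplying over $l$, we find $F(-\mu/16)^{-2}\le|F(\zeta_0)|^2\le Q$. Thus

$$U(-\mu/16)\le2\ln Q. \tag{23}$$

Inequalities (21)–(23) yield $\ln Q\ge(k-j)\ln2/(8\kappa^{3/4})$, which is (20). ∎

COROLLARY 1. *Let $f$ be a positive definite quadratic function and $0<\varepsilon<1$. For all parameter choices in $[0,1]$, Algorithm* 1 *satisfies $e_k\le\varepsilon e_0$ whenever*
$$k\ge2+3\kappa\ln(4\kappa^4/\varepsilon).$$
*If $\theta_k=1$ and $\varphi_k=0$ throughout, it also does so whenever*
$$k\ge2+8\kappa^{3/4}\log_2(4\kappa^5/\varepsilon).$$

*Proof.* Take $j=2$ in (13) and (20), and use $e_2\le\kappa^2e_0$. ∎

These counts are unchanged when $D_0$ is multiplied by a positive number, although $e_1$ can be made arbitrarily large in that way.

**6. Examples and Nonquadratic Functions.** We first show that no acceleration holds for the whole family. Powell [10] showed that the unscaled DFP method with unit steps can be very slow in two variables. The following example shows that the same phenomenon survives scaling with $\varphi=0$.

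PROPOSITION 7. *Let $\kappa\ge12$, $f(x)=\frac12x'Hx$, $H=\operatorname{diag}(1,1/\kappa)$, $x_0=(1,\kappa)$ and $D_0=I$. If $\theta_k=\varphi_k=0$ throughout, then $e_k\ge e_0/3$ for all $k\le\kappa/12$.*

*Proof.* Each $R_k$ has the eigenvalue $1$. Call its other eigenvalue $\ell_k$. As long as $\ell_k<1$, let $\chi_k$ be the squared tangent of the angle between $z_k$ and the eigenvector for $1$. Initially,
$$\ell_0=\chi_0=1/\kappa,\qquad e_1/e_0=(1-1/\kappa)^2/(1+1/\kappa).$$

We have $\gamma=z'z/z'Rz=(1+\chi)/(1+\ell\chi)$, which lies in $[1,1+\chi]$. The operator $S$ is a scalar Schur complement, equal to $\gamma\det R=\gamma\ell$. The vector $y^*=(I-R)y$ is orthogonal to the eigenvector of $R$ for $1$, so its angle with $z$ has squared tangent $1/\chi$. It follows that
$$\ell_{k+1}=\gamma_k^2\ell_k,\qquad\chi_{k+1}=\frac{\ell_{k+1}^2}{\chi_k},\qquad\frac{e_{k+2}}{e_{k+1}}=\frac{(1-\ell_{k+1})^2}{1+\chi_k}.$$

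For $k\le\kappa/12$, induction now shows that $\ell_k$ is nondecreasing and that
$$\ell_k\le\exp(8k/\kappa)/\kappa<2/\kappa,\qquad1/\kappa\le\chi_k\le\kappa\ell_k^2<4/\kappa .$$
In this range, each ratio of successive errors is at least $(1-2/\kappa)^2/(1+4/\kappa)\ge1-8/\kappa$. Hence $e_k\ge(1-8k/\kappa)e_0\ge e_0/3$. ∎

*Comments.* A factor of order $\kappa^2$ is necessary in (13), whatever the parameters. Take $R_0=\operatorname{diag}(1,\kappa)$ and $y_0=(1,\delta)$. Then $y_1$ lies on the second axis. As $\delta\to0$, we have $R_1\to R_0$ and $e_2/e_1\to(\kappa-1)^2$.

No parameter rule can lower the exponent $3/4$ below $1/2$. Let $\mathcal V_k=\operatorname{span}(R_0y_0,\dots,R_0^ky_0)$. Induction with (2) shows that $y_k\in y_0+\mathcal V_k$ and that the range of $R_k-\Gamma_kR_0$ lies in $\mathcal V_{k+1}$. So $e_k$ is at least the error of the preconditioned conjugate gradient method. For $\kappa>1$ and each $k$, that method attains its Chebyshev bound on a problem with $k+1$ variables (see [5]). On that problem,
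$$e_k\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}e_0 .$$

We turn to nonquadratic functions. Let $g(x^0)=0$, and let $H=\nabla^2f(x^0)$ be positive definite. Define $y$, $R$, $\mu$, $L$ and $\kappa$ as before. Assume that, for some $M>0$, $f$ is twice continuously differentiable on the set $\|y\|<1/M$ and satisfies there

$$\|H^{-1/2}\nabla^2f(x)H^{-1/2}-I\|\le M\|y\|. \tag{24}$$

Write
$$\nu_1(\kappa)=\big(1-1/(3\kappa)\big)^{1/2},\qquad\nu_2(\kappa)=2^{-1/(16\kappa^{3/4})}$$
for the rates of $\|y_k\|$ in Theorems 1 and 2. We compare the iteration with its quadratic model over blocks of bounded length, as is done for Barzilai–Borwein methods in [3] and [12].

THEOREM 3. *Assume* (24), *and let $D_0$ be any positive definite matrix. Let $\nu_1(\kappa)<\nu<1$, with arbitrary $\theta_k,\varphi_k\in[0,1]$. Alternatively, let $\nu_2(\kappa)<\nu<1$, with $\theta_k=1$ and $\varphi_k=0$ throughout. There are positive constants $\delta$ and $C$, depending only on $\mu,L,M,\nu$, such that if $\|y_0\|\le\delta$, then Algorithm* 1 *is well defined and*
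$$\|y_k\|\le C\nu^k\|y_0\|\qquad(k\ge0).$$

*Proof.* We work in the variable $y$. In one step, $g=J_1y$ and $q=J_2p$, where $J_1$ and $J_2$ are averages of the Hessian over the segments $[0,y]$ and $[y,y+p]$. Regard the step as a map
$$(R,y,J_1,J_2)\longmapsto(R^*,y^*).$$
The quadratic model corresponds to $J_1=J_2=I$. Under a rescaling of $y$, the matrix $R^*$ is unchanged and $y^*$ is rescaled with $y$.

Consider any set on which $\|R\|$, $\|R^{-1}\|$, $\|y\|$ and $1/\|y\|$ are bounded and $\|J_1-I\|,\|J_2-I\|\le\frac12$. On it, the denominators $p'q=-g'Rq$ and $q'Rq$ are positive and bounded away from zero. The map is therefore Lipschitz there, with a constant depending only on the bounds.

Choose $\bar\kappa>\kappa$ so that the relevant rate $\bar\nu=\nu_1(\bar\kappa)$ or $\nu_2(\bar\kappa)$ is less than $\nu$. Put $c=\max(2\bar\kappa,L,1/\mu)$. Call $R$ admissible if $c^{-1}I\le R\le cI$ and $\operatorname{cond}(R)\le\bar\kappa$. Then $R_0$ is admissible.

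Start a block at a state $(R,y)$ with $R$ admissible and $y\ne0$, and number its steps from zero. Let $(\bar R_l,\bar y_l)$ be the quadratic iteration from the same state with the same parameter values. We have $\|\bar y_1\|\le(1+c)\|y\|$. Theorem 1 or 2 therefore gives $\|\bar y_l\|\le C_0\bar\nu^l\|y\|$, with $C_0$ independent of the state.

Fix $K\ge1$ with $C_0\bar\nu^K\le\frac12\nu^K$. Let $j$ be the first index with $\|\bar y_j\|\le\frac12\nu^j\|y\|$. Then $1\le j\le K$, and
$$\tfrac12\nu^K\le\|\bar y_l\|/\|y\|\le C_0\qquad(l<j).$$
Divide all vectors by $\|y\|$, and apply (24) and the Lipschitz property at most $K$ times. For $\|y\|$ sufficiently small, this gives
$$\|y_l-\bar y_l\|\le C_1\|y\|^2,\qquad\|R_l-\bar R_l\|\le C_1\|y\|\qquad(l\le j).$$

By Proposition 1, $\bar R_j$ has the eigenvalue $1$ and $\operatorname{cond}(\bar R_j)\le\operatorname{cond}(R)$. Hence, for $\|y\|$ below a fixed threshold,
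$$\|y_j\|\le\nu^j\|y\|,\qquad\|y_l\|\le2C_0\|y\|\quad(l\le j),$$
$$c^{-1}I\le R_j\le cI,\qquad\operatorname{cond}(R_j)\le\operatorname{cond}(R)+C_2\|y\| .$$
The constants and the threshold depend only on $\mu,L,M,\nu$.

Take $\delta$ below the threshold and so small that $C_2\delta/(1-\nu)\le\bar\kappa-\kappa$. Begin each new block where the preceding one ends. The total increase of the condition number is then at most $\bar\kappa-\kappa$, so every block starts with an admissible matrix. The assertion follows with $C=2C_0\nu^{-K}$. ∎

**7. Conclusion.** On positive definite quadratic functions, every algorithm in Oren's unit-step family converges at a linear rate that is independent of the dimension and of the scale of $D_0$. The parameters affect the order of the worst-case iteration count. Apart from logarithmic factors, this order is $\kappa$ for $\theta=\varphi=0$, and it lies between $\kappa^{1/2}$ and $\kappa^{3/4}$ for $\theta=1$, $\varphi=0$.

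We have not determined the exact exponent in the latter case, nor which other parameter values give an exponent below one. The value $3/4$ comes from the angle $\pi/3$ in Proposition 6, and we do not claim that it is optimal. The constants have not been optimized either. The rate in (20) improves on the steepest descent rate only for $\kappa$ above about $5\times10^6$, so Theorem 2 should be read as a statement about the order in $\kappa$.
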